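# Limits on the accuracy of information criteria for bounded general loss functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Under suitable conditions, the posterior covariance information criterion (PCIC) of Iba and Yano is asymptotically unbiased for the Gibbs generalisation error. We study how small the error itself can be made by any criterion. The data are i.i.d., the evaluation loss lies in $[0,1]$, and the score has a range of length $\beta$.

Uniformly over models and sampling distributions, in the limit of large samples and then high confidence, the smallest possible error is exactly $\frac12\tanh(\beta/4)$. A new reweighted empirical error attains it. The worst-case errors of PCIC and leave-one-out cross validation are at least twice as large.

Consistent estimation is impossible in general even for a fixed model and distribution. If the score is $-\beta$ times the evaluation loss, the best worst-case almost-sure limiting error is an explicit constant asymptotic to $\beta/16$ as $\beta\to0$. For general evaluation losses it is asymptotic to $\beta/8$.

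## 1 Introduction

The predictive performance of a Bayesian model often has to be assessed from the data used to fit it. Standard tools are leave-one-out cross validation (LOOCV) and the widely applicable information criterion (Watanabe, 2010). Iba and Yano (2022) allowed the training score and the evaluation loss to be two arbitrary functions. Their criterion, PCIC, corrects the empirical error by a posterior covariance, and they proved its asymptotic unbiasedness. They applied it to private posterior sampling and reported good numerical behaviour in high dimensions.

Unbiasedness, however, concerns an average over data sets. A user needs the generalisation error of the posterior actually obtained. Can the guarantee be strengthened to accuracy, either for PCIC or for some other criterion?

Several lines of work bear on this question. Lever et al. (2013), Rivasplata et al. (2020) and Maurer (2024) bounded the generalisation gap of Gibbs posteriors. In our notation, Maurer's bound for one draw is $\beta+\{\log(1/\delta)/(2n)\}^{1/2}$ with probability $1-\delta$. Gastpar et al. (2023, 2024) proved that the risks of certain learners in overparameterised settings cannot be estimated. Luo and Barber (2024) treated black-box tests, Nachum et al. (2026) treated $k$-fold cross validation, and Blum and Hardt (2015) gave a lower bound for leaderboards with many classifiers. To our knowledge, the best accuracy attainable for a generalised posterior by arbitrary criteria has not been determined.

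In this study, we obtain the following optimal worst-case errors for losses in $[0,1]$ and scores with range of length $\beta$. A loss is *matched* if the score is $-\beta$ times the loss, up to a constant. We write $\tau=\tanh(\beta/4)$. The constant $h\sim\beta/8$ is defined in (2).

| Regime | Matched loss | General loss |
|---|---|---|
| Uniform over distributions, as $n\to\infty$ and then confidence $\to1$ | $\tau/2$ | $\tau/2$ |
| Fixed distribution, almost-sure upper limit | $h/2$ | between $\frac12\tanh\frac{\beta-\beta^2/2}{4}$ and $\tau/2$ |

The second row shows that, for small $\beta$, the freedom to choose the evaluation loss costs a factor of two.

What prevents better accuracy? A parameter value can dominate the posterior because it is good, or because it is the luckiest of many poor values. We construct data for which these explanations have comparable probabilities. The posterior is then nearly a point mass, so the covariance correction nearly vanishes although the generalisation error remains uncertain.

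The construction combines the random energy model (Derrida, 1981) with the empirical Bayes view of selection bias (Efron, 2011). Grünwald and Langford (2007) and Zhu et al. (2026) used similar families of independent classifiers to show that posteriors can overfit.

Section 2 presents the criterion and the theorems. Section 3 treats private learning and existing criteria, and Section 4 discusses the scope of the results. The lower bounds are proved in the appendices.

## 2 Proposed method

Let $X_1,X_2,\ldots$ be i.i.d. from an unknown distribution $P$. A *model* consists of a sample space, a parameter space $\Theta$, a prior probability $\pi$, and measurable functions $s$ and $\nu$ with

$$|s(x,\theta)|\le\beta/2,\qquad 0\le\nu(x,\theta)\le1 .$$

Here $\beta>0$. Centring the score is harmless, because adding a function of $x$ does not change the posterior. The model is matched if $s=\beta(1/2-\nu)$.

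### 2.1 Predictive evaluation

Let $\mathbb E_{\rm pos}$ denote expectation under the generalised posterior, which is proportional to $\exp\{\sum_{i\le n}s(X_i,\theta)\}\pi(d\theta)$. The risk and the Gibbs generalisation error are

$$R(\theta)=\int\nu(x,\theta)P(dx),\qquad \mathcal G_n=\mathbb E_{\rm pos}[R(\theta)] .$$

A *criterion* $\hat{\mathcal G}_n$ is any measurable function of $X^n=(X_1,\ldots,X_n)$ and of independent random numbers. It may depend on the model, so it may use refitting, marginal likelihoods and unlimited posterior sampling.

The empirical error and PCIC are

$$\mathcal E_n=\frac1n\sum_{i=1}^n\mathbb E_{\rm pos}[\nu(X_i,\theta)],\qquad
\mathrm{PCIC}_n=\mathcal E_n-\frac1n\sum_{i=1}^n\mathrm{Cov}_{\rm pos}[\nu(X_i,\theta),s(X_i,\theta)].$$

The LOOCV estimate $\mathrm{CV}_n$ is defined like $\mathcal E_n$, with $X_i$ omitted from the posterior in the $i$th term.

We propose the *half-weighted criterion*

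$$\mathrm{HWC}_n=\frac1n\sum_{i=1}^n\mathbb E_{\rm pos}[H(X_i,\theta)],\qquad
H=\frac12+\Big(\nu-\frac12\Big)(1-\tau^2)\frac{1+e^{-s}}2 . \tag{1}$$

The weight multiplying $\nu-1/2$ lies in $[1-\tau,1+\tau]$. Up to a constant factor, it averages the unit weight and the unnormalised case-deletion weight $e^{-s}$.

For matched models we also use the free energy $F_n$ and a constant $h$:

$$F_n=-\frac1{n\beta}\log\int e^{-\beta\sum_i\nu(X_i,\theta)}\pi(d\theta),\qquad
h=\max_{0\le p\le1}\Big\{\frac{\log(1-p+pe^\beta)}{\beta}-p\Big\}. \tag{2}$$

The maximum is attained in $(0,1)$. Its value is $h=(y-1-\log y)/\beta$ with $y=\beta/(e^\beta-1)$, so $h\sim\beta/8$ as $\beta\to0$.

### 2.2 One-observation interpretation

The weight in (1) undoes a single Bayesian update to within $\tau/2$. For a probability $\rho$ on $\Theta$, write $\rho[\cdot]$ for its expectation, and put $\rho_x(d\theta)\propto e^{s(x,\theta)}\rho(d\theta)$.

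**Lemma 2.1.** For every $\rho$ and $x$,
$$\big|\rho[\nu(x,\cdot)]-\rho_x[H(x,\cdot)]\big|\le\tau/2 .$$

*Proof.* Put $c=(1-\tau^2)/2=\{1+\cosh(\beta/2)\}^{-1}$, $z=\rho[e^s]$ and $U=c(1+e^s)$. The difference in question equals $\rho[(\nu-\frac12)(z-U)]/z$. Since $U^2=2c^2e^s(1+\cosh s)\le2ce^s$, we have
$$\rho[(z-U)^2]\le z^2-2cz(1+z)+2cz=\tau^2z^2 .$$
The Cauchy–Schwarz inequality gives the claim. ∎

We also need an elementary fact. Suppose that functions $f$ and $g$ take values in intervals of lengths $A$ and $B$. Then, for every probability $\rho$,

$$\left|\frac{\rho[fe^g]}{\rho[e^g]}-\rho[f]\right|\le\frac{AB}4 . \tag{3}$$

Indeed, the derivative of $\rho[fe^{tg}]/\rho[e^{tg}]$ in $t$ is a covariance of $f$ and $g$.

Lemma 2.1 places $\mathrm{CV}_n$ within $\tau/2$ of $\mathrm{HWC}_n$. This does not yet locate $\mathcal G_n$, which can differ from $\mathrm{CV}_n$ by $\tau$. The next theorem shows that $\mathcal G_n$ lies asymptotically in the same interval.

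### 2.3 Theoretical results

**Theorem 2.2.** For every model, every $P$, all integers $n,L\ge1$ and all $u>0$,

$$\Pr\Big\{|\mathrm{HWC}_n-\mathcal G_n|>\frac\tau2+\frac{2\beta}L+u\Big\}\le2L\exp\Big(-\frac{nu^2}{9L}\Big).$$

The same bound holds for $|n^{-1}\sum_iH(X_i,\theta)-R(\theta)|$ when $\theta$ is one posterior draw. In particular, $\limsup_n|\mathrm{HWC}_n-\mathcal G_n|\le\tau/2$ almost surely.

The proof splits $\Theta$ into slices of nearly constant risk and bounds a fractional moment on each slice. It borrows the differential inequality of Herbst's argument and the spin-glass device of perturbing the Hamiltonian (Ghirlanda and Guerra, 1998).

*Proof.* Put $d(x,\theta)=R(\theta)-H(x,\theta)-\tau/2$ and $\Delta(\theta)=\sum_id(X_i,\theta)$. The values of $d$ lie in an interval of length $3$. Partition $\Theta$ into $L$ sets on each of which $R$ varies by at most $1/L$, and discard those of prior mass zero.

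Let $\pi'$ be the prior conditioned on one of these sets. For $\lambda\ge0$, define

$$Z_\lambda=\int e^{\sum_is(X_i,\theta)+\lambda\Delta(\theta)}\pi'(d\theta),\qquad Y_\lambda=Z_\lambda/Z_0,\qquad M(\lambda)=\mathbb E[Y_\lambda^{1/L}] .$$

Fix $X_2,\ldots,X_n$, and let $\rho\propto\exp\{\sum_{i\ge2}(s+\lambda d)(X_i,\theta)\}\pi'$. Let $\psi(x)$ be the mean of $d(x,\cdot)$ under the probability proportional to $e^{(s+\lambda d)(x,\cdot)}\rho$. By symmetry of the observations,

$$M'(\lambda)=\frac nL\,\mathbb E[Y_\lambda^{1/L}\psi(X_1)] .$$

Two applications of (3), together with Lemma 2.1, give

$$\psi(x)\le\rho_x[d(x,\cdot)]+\frac{9\lambda}4\le\rho[R]-\rho[\nu(x,\cdot)]+\frac\beta{4L}+\frac{9\lambda}4 .$$

The measure $\rho$ does not depend on $x$. Hence $\int\psi\,dP\le\beta/(4L)+9\lambda/4$.

As functions of $X_1$, the quantities $\log Y_\lambda$ and $\psi$ take values in intervals of lengths $2\beta+3\lambda$ and $3$. By (3), weighting $P$ by $Y_\lambda^{1/L}$ changes the mean of $\psi$ by at most $3(2\beta+3\lambda)/(4L)$. Therefore

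$$\frac{M'(\lambda)}{M(\lambda)}\le\frac nL\Big(\frac{2\beta}L+\frac{9\lambda}2\Big),\qquad
\log M(\lambda)\le\frac nL\Big(\frac{2\beta\lambda}L+\frac{9\lambda^2}4\Big).$$

The full posterior is a mixture of the slice posteriors. Thus $(\mathbb E_{\rm pos}e^{\lambda\Delta})^{1/L}$ is at most the sum of $Y_\lambda^{1/L}$ over the slices.

Put $y=2\beta/L+u$ and $Q=e^{-\lambda ny}\mathbb E_{\rm pos}e^{\lambda\Delta}$. By Jensen's inequality, the indicator of $\{\mathbb E_{\rm pos}\Delta>ny\}$ is at most $\min(1,Q)\le Q^{1/L}$. By Markov's inequality, so is the posterior probability of $\{\Delta>ny\}$. With $\lambda=2u/9$,

$$\mathbb E[Q^{1/L}]\le L\exp\{-nu^2/(9L)\}.$$

Replacing $\nu$ by $1-\nu$ replaces $H$ by $1-H$ and gives the other tail. The almost-sure statement follows from the Borel–Cantelli lemma. ∎

No criterion improves the constant $\tau/2$.

**Theorem 2.3.** Let $0<\varepsilon<1/6$ and $n\ge32\lceil1/\beta\rceil^2\cosh^2(\beta/4)/\varepsilon^4$. There are a matched model, with a uniform prior on at most $(n+1)e^{n\beta^2/8}$ points, and a finite family $\mathcal P$ of distributions such that every criterion satisfies

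$$\max_{P\in\mathcal P}\Pr\Big\{|\hat{\mathcal G}_n-\mathcal G_n|\ge(1-6\varepsilon)\frac\tau2\Big\}\ge\frac{\varepsilon^2}{200}.$$

Nevertheless, $|\mathbb E[\mathrm{PCIC}_n]-\mathbb E[\mathcal G_n]|\le3\beta^2/16$ for every $P\in\mathcal P$.

The proof is in Appendix A. To combine the two theorems, take the minimax $(1-\delta)$-quantile of $|\hat{\mathcal G}_n-\mathcal G_n|$ in a given model, and let $r_n(\delta)$ be its supremum over models. Suppose that $\beta=\beta_n$ is bounded and $n\beta_n^2\to\infty$. Taking $\varepsilon=15\sqrt\delta$, and $u=\beta_n/L$ with $L$ large, gives for each fixed $\delta\in(0,1)$

$$1-90\sqrt\delta\le\liminf_n\frac{r_n(\delta)}{\tau/2}\le\limsup_n\frac{r_n(\delta)}{\tau/2}\le1 .$$

When also $\beta_n\to0$, the bias of PCIC on the hard family is negligible relative to the unavoidable error.

The distributions in Theorem 2.3 depend on $n$. The last theorem keeps both the model and the distribution fixed. Call a model *$r$-inestimable* if, for every sequence of criteria, there is a single $P$ under which

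$$\limsup_n|\hat{\mathcal G}_n-\mathcal G_n|>r\ \text{ almost surely},\qquad
\limsup_n\Pr\{|\hat{\mathcal G}_n-\mathcal G_n|>r\}>0 .$$

**Theorem 2.4.** Fix $\beta>0$.

(a) In every matched model and for every $P$, $\limsup_n|F_n+h/2-\mathcal G_n|\le h/2$ almost surely.

(b) For every $r<h/2$, some matched model with countable $\Theta$ is $r$-inestimable.

(c) If $\beta<2$, then for every $r<\frac12\tanh\{(\beta-\beta^2/2)/4\}$, some model with countable $\Theta$ is $r$-inestimable.

Part (a) follows from the standard PAC-Bayesian argument (Catoni, 2007). The new assertions are (b) and (c), which are proved in Appendices B and C.

*Proof of (a).* Let $R_*$ be the $\pi$-essential infimum of $R$, so that $\mathcal G_n\ge R_*$. Restrict the integral in (2) to $\{R\le R_*+\eta\}$, for any $\eta>0$. Jensen's inequality and the strong law give $\limsup F_n\le R_*+\eta$. Hence $\liminf(\mathcal G_n-F_n)\ge0$ almost surely.

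For the other side, Jensen's inequality gives

$$e^{n\beta(\mathcal G_n-F_n)}\le e^{-n\beta F_n}\mathbb E_{\rm pos}e^{n\beta R}=\int e^{\beta\sum_i\{R(\theta)-\nu(X_i,\theta)\}}\pi(d\theta).$$

With $p=1-R(\theta)$, convexity yields $\mathbb E e^{\beta(R-\nu)}\le e^{-\beta p}(1-p+pe^\beta)\le e^{\beta h}$. The integral therefore has expectation at most $e^{n\beta h}$. Markov's inequality and the Borel–Cantelli lemma give $\limsup(\mathcal G_n-F_n)\le h$. ∎

## 3 Applications

### 3.1 Evaluation of a private posterior sample

One posterior draw is $2\beta$-differentially private (Wang et al., 2015). Theorem 2.2 gives a $(1-\delta)$-confidence interval for the risk of that draw:

$$\frac1n\sum_{i=1}^nH(X_i,\theta)\ \pm\ \Big\{\frac\tau2+\frac{2\beta}L+3\sqrt{\frac{L\log(2L/\delta)}n}\Big\}.$$

No further posterior draws are needed. The leading term is at most $\beta/8$, compared with $\beta$ in Maurer (2024), although our remainder decreases more slowly. Given $\theta$, replacing one observation changes the centre by at most $2/n$, so the interval can be released privately by adding Laplace noise.

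For example, take logistic regression with learning rate $\beta_0$ and linear predictors bounded by $c$. The interval applies with $\beta=\beta_0c$ to the Brier, misclassification and spherical losses considered by Iba and Yano, after shifting them into $[0,1]$.

The hard model of Theorem 2.3 is itself such a regression. Its covariates are $U\in\{\pm1\}^D$, its label is $Y\in\{\pm1\}$, and its loss is misclassification. The prior is uniform on the coefficient vectors $ce_1,\ldots,ce_D$. Appendix A uses the coordinates $x_j=\mathbb 1\{YU_j=1\}$, with $Y$ an independent fair sign.

### 3.2 Comparison with PCIC and cross validation

**Proposition 3.1.**

(a) For every $n$, there is a matched model in which $\mathrm{CV}_n-\mathcal G_n=\tau$ surely. There is another in which $\mathrm{PCIC}_n-\mathcal G_n=\beta/4>\tau$ surely.

(b) For every $r<\tau$, there are a fixed matched model and a fixed $P$ with the following property. Almost surely, $\mathcal E_n$, $\mathrm{CV}_n$ and $\mathrm{PCIC}_n$ are all below $\mathcal G_n-r$ for infinitely many $n$.

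*Proof.* For (a), take a one-point sample space, $\Theta=\{0,1\}$ and $\nu=\theta$. Prior odds $e^{\beta(n-1/2)}$ on $\theta=1$ give $\mathcal G_n=(1-\tau)/2$ and $\mathrm{CV}_n=(1+\tau)/2$. Prior odds $e^{\beta n}$ give a uniform posterior and the covariance $-\beta/4$. Part (b) is proved in Appendix B. ∎

Thus PCIC and LOOCV lose a factor of at least two in the uniform problem. For a fixed distribution and a matched loss, they lose a factor of at least $2\tau/h$, which tends to four as $\beta\to0$. In this worst-case sense, the marginal likelihood estimates the generalisation error better than cross validation does.

## 4 Discussions

### 4.1 Applicability in high dimensions

Theorem 2.2 places no restriction on dimension or smoothness. The size of the model in Theorem 2.3 is also of the necessary order. If $n\beta^2\to\infty$ and $\log|\Theta|=o(n\beta^2)$, Hoeffding's inequality and a union bound give $\mathcal E_n-\mathcal G_n=o_P(\beta)$.

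Our examples are far from regular models, and they do not contradict the unbiasedness theorem of Iba and Yano. Nor should HWC replace PCIC in regular models. It is the centre of a worst-case interval and need not be consistent even for a point-mass prior.

### 4.2 Remaining questions

The uniform constant is shown to be sharp only as the confidence level tends to one. Its value at a fixed level is not determined here. For a fixed distribution and a general loss, our bounds agree only to first order in $\beta$. The failures in Theorem 2.4 occur along a sparse sequence of sample sizes. We have not treated unbounded scores or the plug-in generalisation error.

## 5 Conclusion

For bounded scores and losses, asymptotic unbiasedness cannot in general be strengthened to consistency by any criterion. The best uniform high-confidence accuracy is $\frac12\tanh(\beta/4)$, and a fixed reweighting of the empirical error attains it. For a fixed distribution and small $\beta$, allowing a general evaluation loss doubles the unavoidable error to first order.

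## Appendix A. Proof of Theorem 2.3

In the appendices, scores are shifted into $[0,\beta]$. We write $\sigma$ for the logistic function, $\operatorname{logit}$ for its inverse, and $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence. We use the standard bound $\mathrm{kl}(q\|p)\le(\operatorname{logit}q-\operatorname{logit}p)^2/8$.

### A.1 A selection lemma

Fix $\gamma>0$, $0<\varepsilon<1/4$ and integers $0<t<N$. Put $K=\lceil1/\gamma\rceil$, $\hat q=t/N$ and $v=N\hat q(1-\hat q)$. Assume that $v\ge K^2$, and let $p_0<p_1$ satisfy

$$b_i:=\operatorname{logit}\hat q-\operatorname{logit}p_i\in[\varepsilon\gamma,(1-\varepsilon)\gamma],\qquad i=0,1. \tag{A.1}$$

Let $\varphi_i$ be the mass function of $\mathrm{Bin}(N,p_i)$. For an integer $D\ge1$, put

$$m=\frac D{\varphi_0(t)^{-1}+\varphi_1(t)^{-1}},\qquad w_i=\frac m{D\varphi_i(t)} .$$

Then $w_0+w_1=1$. A *mixed array* has $D$ independent columns. Each column has type $i$ with probability $w_i$, and then has i.i.d. $\mathrm{Bernoulli}(p_i)$ entries. Let $S_j$ be the sum of the first $N$ entries of column $j$. The weights make the two types equally likely given $S_j=t$.

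**Lemma A.1.**

(i) For all $k$, $Dw_i\varphi_i(k)\le me^{-b_i(k-t)}$. For $t\le k<t+K$, $Dw_i\varphi_i(k)\ge m/(2e)$. Also $w_0\ge1/2$.

(ii) If $Km\le\varepsilon^2/8$, then $\Pr\{\sum_je^{\gamma(S_j-t)}<\varepsilon\}\ge1/2$.

(iii) If $1/(5\sqrt v)\le m_0\le1/2$, some $D\le(N+1)e^{N\,\mathrm{kl}(\hat q\|p_0)}$ gives $m_0/2\le m\le m_0$.

*Proof.* Let $\varphi$ be the mass function of $\mathrm{Bin}(N,\hat q)$, whose mode is $t$. We have

$$\varphi_i(k)=\varphi(k)\exp\{-b_i(k-t)-N\,\mathrm{kl}(\hat q\|p_i)\}.$$

This gives the upper bound in (i). It also gives $\varphi_0(t)\le\varphi_1(t)$, so $w_0\ge1/2$. For $0\le l<K$, we have $b_il\le1$ and

$$\frac{\varphi(t+l)}{\varphi(t)}=\prod_{j=1}^l\frac{N-t-j+1}{N-t}\cdot\frac t{t+j}\ge1-\frac{l(l+1)}{2v}\ge\frac12 .$$

This proves the lower bound in (i).

For (ii), let $\xi_j=\min\{1,e^{\gamma(S_j-t)}/\varepsilon\}$. By (i),

$$\mathbb E\sum_j\xi_j\le2m\Big(\frac1\varepsilon\sum_{l\ge1}e^{-\varepsilon\gamma l}+\sum_{l\ge0}e^{-\varepsilon\gamma l}\Big)
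\le2m\Big(\frac1{\varepsilon^2\gamma}+1+\frac1{\varepsilon\gamma}\Big)\le\frac{4Km}{\varepsilon^2}\le\frac12 .$$

Hence $\sum_j\xi_j<1$ with probability at least $1/2$, and this implies the event in (ii).

For (iii), the mode property and Stirling's formula give $(N+1)^{-1}\le\varphi(t)\le(2\pi v)^{-1/2}$. Thus

$$5\sqrt v\le\varphi_0(t)^{-1}+\varphi_1(t)^{-1}\le2(N+1)e^{N\,\mathrm{kl}(\hat q\|p_0)} .$$

Take $D=\lfloor m_0\{\varphi_0(t)^{-1}+\varphi_1(t)^{-1}\}\rfloor$. ∎

### A.2 Ambiguous blocks

A *block* consists of a sample size $n$, a model with finite sample and parameter spaces and a uniform prior, and a random distribution $P$ with finitely many possible values. Let $\mathbf P$ be the joint law of $P$ and the data.

We call the block *$(\delta,\eta,r_0,r_1)$-ambiguous* if there is a function $\mu\ge0$ on samples $x^n$, with $\sum\mu\ge\delta$, that has the following property. Whenever $\mu(x^n)>0$, some $\theta^*=\theta^*(x^n)$ has posterior mass at least $1-\eta$, and

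$$\mathbf P\{X^n=x^n,\ R(\theta^*)=r_i\}\ge\mu(x^n),\qquad i=0,1 .$$

The *basic block* uses $\gamma=\beta$ and $N=n$. Its observations are the rows of a mixed array, and

$$\Theta=\{1,\ldots,D\},\qquad \nu(x,j)=1-x_j,\qquad s(x,j)=\beta x_j .$$

The column types determine $P$.

**Lemma A.2.** Suppose that (A.1) holds and $v\ge4K^2/\varepsilon^4$. Choose $D$ by Lemma A.1(iii) with $m_0=\varepsilon^2/(8K)$. Then the basic block is $(\varepsilon^2/200,\varepsilon,1-p_0,1-p_1)$-ambiguous, with $t\le S_{\theta^*}<t+K$.

*Proof.* The events

$$A_j=\Big\{t\le S_j<t+K,\ \sum_{l\ne j}e^{\beta(S_l-t)}<\varepsilon\Big\}$$

are disjoint. On $A_j$, the point $\theta^*=j$ has posterior mass at least $1-\varepsilon$. For $x^n\in A_j$, put

$$\mu(x^n)=\min_{i=0,1}\mathbf P\{X^n=x^n,\ \text{column }j\text{ has type }i\},$$

and put $\mu=0$ elsewhere. Independence of the columns and Lemma A.1 give

$$\sum\mu\ge K\cdot\frac m{2e}\cdot\frac12\ge\frac{\varepsilon^2}{64e}>\frac{\varepsilon^2}{200}. \qquad ∎$$

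*Proof of Theorem 2.3.* Take $q=\sigma(\beta/2)$, $t=\lfloor nq\rfloor$, $p_1=\sigma\{(1/2-2\varepsilon)\beta\}$ and $p_0=1-p_1$. The assumption on $n$ says that $nq(1-q)\ge8K^2/\varepsilon^4$. Since $|\hat q-q|\le1/n$, we have $y(1-y)\ge q(1-q)/2$ for $y$ between $\hat q$ and $q$. Consequently,

$$v\ge\frac{4K^2}{\varepsilon^4},\qquad\Big|\operatorname{logit}\hat q-\frac\beta2\Big|\le\frac2{nq(1-q)}\le\varepsilon\beta .$$

Lemma A.2 therefore applies, and $D\le(n+1)e^{n\beta^2/8}$. Concavity gives

$$p_1-p_0=\tanh\{(1-4\varepsilon)\beta/4\}\ge(1-4\varepsilon)\tau .$$

All risks lie in $\{1-p_0,1-p_1\}$, so $|\mathcal G_n-R(\theta^*)|\le\varepsilon(p_1-p_0)$ wherever $\mu>0$. Whatever value the criterion takes, one of the two risks is at least $(p_1-p_0)/2$ away from it. With $\mathbf P$-probability at least $\sum\mu$, the error is thus at least

$$(1/2-\varepsilon)(p_1-p_0)\ge(1-6\varepsilon)\tau/2 .$$

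Let $\mathcal P$ be the set of possible values of $P$. The maximum error probability over $\mathcal P$ is at least this average.

For the bias, recall that $\mathbb E[\mathrm{CV}_n]=\mathbb E[\mathcal G_{n-1}]$. By (3), $|\mathcal G_n-\mathcal G_{n-1}|\le(p_1-p_0)\beta/4\le\beta^2/16$.

Now regard the posterior mean of $\nu(X_i,\theta)$ as a function of the weight of $X_i$. As in Iba and Yano (2022), its first derivative is $\mathrm{Cov}[\nu,s]$. Its second derivative is $\mathbb E[(\nu-\mathbb E\nu)(s-\mathbb Es)^2]$, with expectations under the weighted posterior. The latter is at most $\beta^2/4$ in absolute value. Taylor's formula gives $|\mathrm{PCIC}_n-\mathrm{CV}_n|\le\beta^2/8$, which completes the proof. ∎

## Appendix B. Proofs of Theorem 2.4(b) and Proposition 3.1(b)

We join infinitely many blocks into one model. Randomising over infinitely many components is a familiar route to fixed-distribution lower bounds (Antos and Lugosi, 1998). The additional difficulty here is that each new block must overtake the best parameters of all earlier blocks.

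**Lemma B.1.** Fix $\delta,\eta,\kappa>0$, $f\ge0$ and $r_0,r_1$. Suppose that, for infinitely many $n$, there is a $(\delta,\eta,r_0,r_1)$-ambiguous block satisfying

$$\int s(x,\theta)P(dx)\le f\quad\text{for all }\theta\text{ and all possible }P, \tag{B.1}$$

$$\pi(\theta^*)\exp\Big\{\sum_{i=1}^ns(x_i,\theta^*)\Big\}\ge e^{n(f+3\kappa)}\quad\text{whenever }\mu(x^n)>0 . \tag{B.2}$$

Then some model with countable $\Theta$ is $r$-inestimable for every $r<|r_1-r_0|/2-\eta$. It is matched if the blocks are.

*Proof. Step 1. The model.* Set $n_0=0$ and $c_k=2^{-k}e^{-\beta n_{k-1}}$. Choose blocks with parameter sets $\Theta_k$ and increasing sample sizes $n_k$ so large that

$$c_k\ge e^{-\kappa n_k},\qquad\sum_{l<k}|\Theta_l|\,e^{-2n_k\kappa^2/\beta^2}\le2^{-k}.$$

Let $\Theta$ be the disjoint union of the $\Theta_k$. Give $\Theta_k$ prior mass proportional to $c_k$, spread uniformly. An observation has one coordinate for each block, and parameters in $\Theta_k$ use only coordinate $k$. Draw the block distributions $P_k$ independently, and put $P=\bigotimes_kP_k$.

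*Step 2. Block $k$ dominates at time $n_k$.* Let $Y_k$ consist of the $k$th coordinates of the first $n_k$ observations. We compare unnormalised posterior weights at time $n_k$.

- By (B.1) and Hoeffding's inequality, the earlier blocks have total weight at most $e^{n_k(f+\kappa)}$, outside an event $E_k$ of probability at most $2^{-k}$.
- The later blocks have total weight at most $e^{\beta n_k}\sum_{l>k}c_l\le1$.
- If $\mu_k(Y_k)>0$, then $\theta_k^*=\theta^*(Y_k)$ has weight at least $e^{n_k(f+2\kappa)}$, by (B.2).

On $\{\mu_k(Y_k)>0\}\setminus E_k$, the point $\theta_k^*$ therefore has posterior mass at least $1-\eta-2e^{-\kappa n_k}$. Almost surely, only finitely many $E_k$ occur.

*Step 3. The criterion fails infinitely often.* Let $\mathcal F_0$ be generated by all the $Y_k$ and the criterion's random numbers. Obtain $\mathcal F_k$ by adding $P_1,\ldots,P_k$ and the complete data sequences of those blocks. Then $X^{n_k}$ is $\mathcal F_{k-1}$-measurable.

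Let $I_k\in\{0,1\}$ be any $\mathcal F_{k-1}$-measurable index, and put

$$B_k=\{\mu_k(Y_k)>0,\ R(\theta_k^*)=r_{I_k}\}\in\mathcal F_k .$$

By independence of the blocks, the law of $P_k$ given $\mathcal F_{k-1}$ is its law given $Y_k$. Writing $\ell_k$ for the mass function of $Y_k$, we obtain

$$\mathbf P(B_k\mid\mathcal F_{k-1})\ge U_k:=\mu_k(Y_k)/\ell_k(Y_k).$$

The $U_k$ are independent, lie in $[0,1]$, and have means at least $\delta$. Hence $\sum_kU_k=\infty$ almost surely. Lévy's extension of the Borel–Cantelli lemma states that adapted events occur infinitely often, almost surely, when their conditional probabilities have infinite sum. Thus infinitely many $B_k$ occur.

Choose $I_k$ so that $r_{I_k}$ is the value farther from $\hat{\mathcal G}_{n_k}$. On $B_k\setminus E_k$,

$$|\hat{\mathcal G}_{n_k}-\mathcal G_{n_k}|\ge|r_1-r_0|/2-\eta-2e^{-\kappa n_k}.$$

By Fubini's theorem, the almost-sure part of inestimability holds for almost every $P$. Also $\mathbf P(B_k\setminus E_k)\ge\delta-2^{-k}$. By the reverse Fatou lemma, the second part holds for a set of $P$ of positive probability. Some $P$ satisfies both. ∎

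*Proof of Theorem 2.4(b).* Take $p\in(0,1)$, and put $q=\sigma(\operatorname{logit}p+\beta)$. Define

$$p_1=\frac{\log(1-p+pe^\beta)}\beta=q-\frac{\mathrm{kl}(q\|p)}\beta\in(p,q),\qquad p_0=\sigma(\operatorname{logit}p+2\varepsilon\beta).$$

For small fixed $\varepsilon$ and all large $n$, Lemma A.2 applies with $t=\lfloor nq\rfloor$. Condition (B.1) holds with $f=\beta p_1$. The left side of (B.2) is at least

$$e^{\beta t}/D\ge\exp\big[n\{\beta q-\mathrm{kl}(q\|p_0)\}-o(n)\big].$$

Since $p<p_0<q$, the expression in braces exceeds $\beta q-\mathrm{kl}(q\|p)=f$. Hence (B.2) holds for some $\kappa>0$ and all large $n$.

Lemma B.1 gives $r$-inestimability for $r<(p_1-p_0)/2-\varepsilon$. Choose $p$ to attain the maximum in (2), so that $p_1-p=h$. Taking $\varepsilon$ small completes the proof. ∎

*Proof of Proposition 3.1(b).* Use the preceding construction with $p=(1-\tau)/2$, so that $q-p=\tau$. In Step 3, take $I_k=0$. For almost every $P$, almost surely, there are infinitely many $k$ at which $\theta_k^*$ has posterior mass at least $1-2\varepsilon$, risk $1-p_0$, and empirical loss $1-q+o(1)$.

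At these times, each posterior covariance in PCIC is at most $2\varepsilon\beta$ in absolute value. Each leave-one-out posterior puts mass at most $2\varepsilon e^\beta$ outside $\theta_k^*$. All three criteria thus equal $1-q+O(\varepsilon)+o(1)$, whereas $\mathcal G_{n_k}=1-p+O(\varepsilon)$. The implied constants depend only on $\beta$, so the claim follows for small $\varepsilon$. ∎

## Appendix C. Proof of Theorem 2.4(c)

In Appendix B, conditions (B.1) and (B.2) limited how good a column could be. We now pair a very good column with a poor one, and hide which is which. The loss counts the two columns with opposite signs. Their difference then cancels in the mean score but remains in the risk.

Put $\alpha=\beta^2/2$ and $\gamma=\beta-\alpha$. Fix $0<\varepsilon\le1/10$, and take

$$q=\sigma(\gamma/2),\quad p_1=\sigma\{(1/2-2\varepsilon)\gamma\},\quad p_0=1-p_1,\quad n=2N,\quad t=\lfloor Nq\rfloor .$$

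For large $N$, the assumptions of Appendix A.1 hold, and $b_0-2b_1\ge\varepsilon\gamma$. Call an array *plain* if all its $D$ columns have type $0$. Lemma A.1(i) gives

$$D\varphi_0(k)\le2me^{-b_0(k-t)}. \tag{C.1}$$

Below, $C$ denotes constants that do not depend on $N$ or on $m\le1$.

*Step 1. Plain and mixed arrays are hard to distinguish.* Put

$$y(k)=\frac{w_1\varphi_1(k)}{w_0\varphi_0(k)}=e^{(b_0-b_1)(k-t)},$$

and let $\mathbb E_0$ denote expectation under $\varphi_0$. The Hellinger affinity between a plain and a mixed column of length $N$ is

$$\sqrt{w_0}\,\mathbb E_0\sqrt{1+y}\ \ge\ 1-\tfrac12\mathbb E_0\min(y,y^2).$$

Here we used $\sqrt{1+y}\ge1+y/2-\min(y,y^2)/2$, $\mathbb E_0y=w_1/w_0$, and $(1+w_0)/(2\sqrt{w_0})\ge1$. By (C.1),

$$D\,\mathbb E_0\min(y,y^2)\le2m\Big(\sum_{l\ge0}e^{-b_1l}+\sum_{l\ge1}e^{-(b_0-2b_1)l}\Big)\le Cm .$$

The affinity for $D-1$ columns is therefore at least $1-Cm$, and their total variation distance is at most $\sqrt{2Cm}$. Fix $m_0\le\varepsilon^2/(8K)$ so small that this distance is at most $1/4$. Choose $D$ by Lemma A.1(iii).

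Say that an $N\times D$ array has *winner* $j$ if $S_j=t$ and $\sum_{l\ne j}e^{\gamma(S_l-t)}<\varepsilon$. On such an array, define $\mu_0$ as the product of two factors:

- the mixed-array probability that column $j$ has type $1$ and the given entries;
- the minimum of the plain and mixed probabilities of the remaining columns.

Put $\mu_0=0$ on other arrays. Since $w_1\varphi_1(t)\le\varphi_0(t)$, the measure $\mu_0$ is dominated by the plain law. It is also dominated by the mixed law restricted to the event that the winner has type $1$. By Lemma A.1(ii), its mass is at least $m(1/2-1/4)=m/4$.

*Step 2. The model.* Put $a=\varepsilon/2$, and choose $b>0$ with

$$b<a\beta^2/8,\qquad b^2/8<\mathrm{kl}(q\|1-q)-\mathrm{kl}(q\|p_0). \tag{C.2}$$

This is possible because $1-q<p_0<q$. Let $\omega=\sigma(-b)<1/2$.

There are $J$ independent groups, with $J$ chosen below. Each group has two arrays, numbered $0$ and $1$. A fair coin decides which is mixed, and the other is plain. Given the coin, the arrays are independent.

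For each group $g$, an observation contains a fresh switch $z_g\sim\mathrm{Bernoulli}(\omega)$ and the next unused row $x_g$ of array number $z_g$. Given the coins and column types, the observations are i.i.d. For $\theta=(g,j_0,j_1)$, define

$$(s,\nu)=\begin{cases}(\alpha+\gamma x_{g,j_1},\ 1-x_{g,j_1})&\text{if }z_g=1,\\ (\gamma x_{g,j_0},\ x_{g,j_0})&\text{if }z_g=0.\end{cases}$$

The score lies in $[0,\beta]$. The bonus $\alpha$ allows the posterior to select a group in which both arrays supply exactly $N$ rows.

*Step 3. The other groups are negligible.* For one array, let $Z(k)$ be the sum over columns of $\exp(\gamma\times\text{the sum of the first }k\text{ entries})$. Put $\zeta(k)=\mathbb E[Z(k)^a]$.

Split $Z(N)$ according to whether $S_j\le t$. Apply Jensen's inequality to the first part and subadditivity of $x^a$ to the second. By Lemma A.1(i) and (C.1), for either kind of array,

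$$\zeta(N)e^{-a\gamma t}\le\Big(2m\sum_{l\ge0}e^{-\varepsilon\gamma l}\Big)^a+2m\sum_{l\ge1}e^{-(\varepsilon-a)\gamma l}\le C .$$

Given the types and the first $k$ rows, $Z(k+1)/Z(k)$ is a convex combination of the variables $e^{\gamma x_j}$ in the next row. Jensen's inequality and Hoeffding's lemma give

$$e^{a\gamma p_0}\le\frac{\zeta(k+1)}{\zeta(k)}\le(1-p_1+p_1e^\gamma)^a\le e^{a(\gamma p_1+\gamma^2/8)} .$$

Let $V$ count the switches equal to $1$ in a group, and let $Z_0,Z_1$ refer to its two arrays. Up to a factor common to all groups, its posterior weight is

$$W=e^{\alpha(V-N)-2\gamma t}Z_1(V)Z_0(2N-V).$$

Since $p_1-p_0\le\gamma/4$, for $l\ge1$ we have

$$\mathbb E[W^a\mid V=N-l]\le Ce^{-al\{\alpha-\gamma(p_1-p_0)-\gamma^2/8\}}\le Ce^{-al\beta^2/8}.$$

Put $m'=J\Pr(V=N)$. As in Lemma A.1(i), $J\Pr(V=N+l)\le m'e^{-bl}$ for every integer $l$. By (C.2),

$$J\,\mathbb E\min\{1,(W/\varepsilon)^a\}\le m'\Big(\sum_{l\ge0}e^{-bl}+C\varepsilon^{-a}\sum_{l\ge1}e^{-(a\beta^2/8-b)l}\Big)=C'm',$$

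where $C'\ge1$ does not depend on $N$ or $J$.

Because $\Pr(V=N)\to0$, for large $N$ we can choose $J$ with $1/(4C')\le m'\le1/(2C')$. Then $J\le1/\Pr(V=N)\le(n+1)e^{nb^2/8}$. Markov's inequality, with $x\le x^a$ on $[0,1]$, shows that any specified $J-1$ groups have total weight below $\varepsilon$ with probability at least $1/2$.

*Step 4. The block satisfies Lemma B.1.* For each group $g$, form the product of four factors:

- $1/2$, the probability of either value of its coin;
- the law of its switches, restricted to $V=N$;
- $\mu_0\otimes\mu_0$ on its two arrays;
- the law of the other groups, restricted to total weight below $\varepsilon$.

These measures have disjoint supports, because group $g$ has $W\ge1$. Let $\mu$ be their sum. Its mass is at least $m'm^2/64$, which is bounded away from zero uniformly in $N$.

Let $\theta^*$ consist of $g$ and its two winners. Its weight is $1$, and the total weight is at most $(1+\varepsilon)^2+\varepsilon$. Its posterior mass is therefore at least $1-4\varepsilon$.

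By Step 1, $\mu$ is dominated by the law of the data restricted to either of the following events.

- Array $1$ is mixed and its winner has type $1$. Then $R(\theta^*)=\omega(1-p_1)+(1-\omega)p_0=p_0$.
- Array $0$ is mixed and its winner has type $1$. Then $R(\theta^*)=\omega(1-p_0)+(1-\omega)p_1=p_1$.

The block is thus $(\delta,4\varepsilon,p_0,p_1)$-ambiguous for some $\delta>0$ independent of $N$.

Every parameter uses at most one column of type $1$. Its mean score is therefore at most

$$\alpha\omega+\gamma\{(1-\omega)p_1+\omega p_0\}=\frac\beta2-\Big(\frac12-\omega\Big)\{\alpha-\gamma(p_1-p_0)\}\le\frac\beta2 .$$

This is (B.1) with $f=\beta/2$. For (B.2), we have

$$\frac1n\log\frac{e^{\alpha N+2\gamma t}}{JD^2}\ge\frac\alpha2+\gamma q-\mathrm{kl}(q\|p_0)-\frac{b^2}8-o(1).$$

Since $\gamma q-\mathrm{kl}(q\|1-q)=\gamma/2$, the limit of the right side exceeds $\beta/2$ by (C.2).

Lemma B.1 now gives $r$-inestimability for every

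$$r<\tfrac12\tanh\{(1-4\varepsilon)\gamma/4\}-4\varepsilon .$$

Taking $\varepsilon$ small proves Theorem 2.4(c). ∎
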